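# The Minimax Rate for the Mode in Sparse Regression with Mode-Invariant Skew Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression with mode-invariant skew-normal noise is designed so that the regression function is the conditional mode. When the noise is independent of the features, the conditional mode and mean differ only in the intercept. We determine the minimax rate for this modal intercept, with no logarithmic gap, for every bound on the skewness parameter from one to infinity. We assume $N$ observations, $P\ge N^{\eta}$ standard Gaussian features, at most $s\le P^{1/2-\eta}$ nonzero slopes, $k:=s\log P=o(N)$, and compact ranges for the other parameters. With unrestricted skewness, the rate is $\min\{k^{3/8}N^{-1/2},N^{-1/4}\}$. Root-$N$ estimation is therefore impossible even with one active feature, although the noise model is parametric and the design distribution is known. With a fixed skewness bound, the rate is $N^{-1/2}+k^{1/2}N^{-3/4}$. For Azzalini's skew-normal noise with unrestricted skewness, the rate is $N^{-1/2}+(k/N)\sqrt{\log(N/k)}$. This is faster than the unrestricted mode-invariant rate whenever $k=o(N^{3/4}/\sqrt{\log N})$. The estimators attaining these rates use $s$ and an exhaustive search.

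## 1 Introduction

The Lasso (Tibshirani, 1996) estimates a conditional mean. For skewed data, the conditional mode is often the more natural summary. Koyama, Kawashima & Fujisawa (2024) proposed an $\ell_1$-penalized likelihood method based on the skew-normal family of Fujisawa & Abe (2015), whose location parameter equals its mode for every skewness $\alpha$. The family of Azzalini (1985) lacks this property. Assuming $|\alpha|\le K$ for a fixed $K$, they bounded the $\ell_1$ error of the coefficients by $O_{\mathbb P}(s(\log N)^2\sqrt{\log(N\vee P)/N})$.

In this model, the conditional mean, median and mode have the same slopes. The intercept is the only coefficient specific to modal regression. With centered features, the sample average estimates the intercept of the mean at rate $N^{-1/2}$. One might expect the same rate for the mode, since the noise has only two further parameters.

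In this paper, we show that this expectation is false and find the correct rate for Gaussian features. Table 1 lists three cases.

| Noise | Skewness | Minimax rate for the modal intercept |
|---|---|---|
| Mode-invariant | bounded by a fixed $K$ | $N^{-1/2}+k^{1/2}N^{-3/4}$ |
| Mode-invariant | unrestricted | $\min\{k^{3/8}N^{-1/2},\,N^{-1/4}\}$ |
| Azzalini | unrestricted | $N^{-1/2}+(k/N)\sqrt{\log(N/k)}$ |

Table 1: Rates in the setting of Section 2.2, with $k=s\log P$.

The exponent $3/8$ has the following informal explanation. For large $\alpha$, the density rises from almost zero to almost its maximum across an edge of width $w=\alpha^{-2}$. The mode lies at the much larger distance $\sqrt w$ from this edge, so locating it requires measuring $w$. Errors in the slopes blur the edge at scale $r=k/N$, and about $k$ observations fall in the blurred part. A shift and a change in the blur absorb the leading effects of $w$, leaving a relative change of order $(w/r)^2$. This change is invisible below $k^{-1/2}$, which gives $\sqrt w\approx k^{3/8}N^{-1/2}$.

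Under the assumptions of Section 2.2, our contributions are the following.

- We prove a lower bound for all estimators as a function of $(N,k,K)$. It comes from two explicit constructions, one near the normal distribution and one near the half-normal distribution.
- We construct an estimator that attains the bound without knowing $K$. In particular, root-$N$ estimation is possible exactly when $k=O(\sqrt N)$ and $K=O(\sqrt{N/k})$.
- We determine the rate for Azzalini's noise. It shows that the family built around the mode can be the one in which the mode is harder to estimate.

Section 2 describes the model and the estimator. Section 3 states the main results, Section 4 treats Azzalini's noise, and Section 5 concludes. The proofs are in the appendices.

## 2 Proposed Method

### 2.1 Skew Distribution

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_r$ be the density of $\mathcal N(0,r^2)$. The noise density of Koyama et al. (2024) is

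$$
f_{\sigma,\alpha}(x)=\frac1\sigma\phi\big(q_\alpha^{-1}(x/\sigma)\big),\qquad q_\alpha(v)=v+H_\alpha(v),\qquad H_\alpha(v)=\rho_\alpha\frac{\sqrt{1+\alpha^2v^2}-1}{\alpha},\tag{1}
$$

where $\rho_\alpha=1-e^{-\alpha^2}/2$ and $H_0=0$. Its mode is zero, and changing the sign of $\alpha$ reflects it. We call $w=1\wedge\alpha^{-2}$ its *edge width*.

Since $H_\alpha$ is even, slicing the density into level sets gives

$$
f_{1,\alpha}(x)=\int_0^\infty \mathbb 1\{|x-H_\alpha(v)|<v\}\,d\nu(v),\qquad d\nu(v)=v\phi(v)\,dv.\tag{2}
$$

Thus $f_{1,\alpha}$ is the density of $H_\alpha(V)+VU$, where $V\sim\chi_3$ and $U\sim\mathrm{Unif}[-1,1]$ are independent. The limits $\alpha=\pm\infty$ have $H_\alpha(v)=\pm|v|$ and are half-normal.

### 2.2 Problem Description

We observe $N$ independent copies of $(\boldsymbol X,y)$, where

$$
y=\mu+\boldsymbol X^\top\boldsymbol\beta+e,\qquad \boldsymbol X\sim\mathcal N(0,I_P),\qquad e\sim f_{\sigma,\alpha},
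$$

and $e$ is independent of $\boldsymbol X$. The target is $\mu$. For $K\in[1,\infty]$, the parameter space is

$$
\Theta(K)=\{(\mu,\boldsymbol\beta,\sigma,\alpha):\ |\mu|\le1,\ \|\boldsymbol\beta\|_2\le1,\ \|\boldsymbol\beta\|_0\le s,\ \tfrac12\le\sigma\le2,\ \alpha\in\mathbb R,\ |\alpha|\le K\}.
$$

The quantities $P$, $s$ and $K$ may depend on $N$.

**Assumption 1.** *For a fixed $\eta\in(0,1/2)$, we have $P\ge N^\eta$ and $1\le s\le P^{1/2-\eta}$. Moreover, $k:=s\log P=o(N)$.*

This assumption holds throughout, and it implies $k\to\infty$. We call $\varepsilon_N$ the *minimax rate* if both of the following hold.

1. Some estimator satisfies $\hat\mu-\mu=O_{\mathbb P}(\varepsilon_N)$ uniformly over $\Theta(K)$.
2. For some $c>0$ and all large $N$, every estimator satisfies $\sup_{\Theta(K)}\mathbb P(|\hat\mu-\mu|\ge c\varepsilon_N)\ge1/4$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $\eta$. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $Z,Z'$ denote independent standard normal variables.

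For $\vartheta=(\mu,\sigma,\alpha,r)$, with $\mu,\sigma$ in the ranges above and $r\ge0$, let $g_\vartheta$ be the density of $W=\mu+e+rZ$. Define

$$
D_\vartheta(\lambda)=\sum_{j=1}^4d_j\log\mathbb E\,e^{-j\lambda W},\qquad(d_1,d_2,d_3,d_4)=(-1,3,-3,1).
$$

A third difference annihilates quadratics, so $D_\vartheta$ depends on neither $\mu$ nor $r$.

### 2.3 Estimator

The estimator has two steps. The constants $C_1$, $J$ and $c_1$ come from Propositions 2, 4 and 5.

**Step 1.** On the first half of the sample, maximize the likelihood over the finite set in Proposition 1. Keep the slopes $\hat{\boldsymbol\beta}$ and the edge width $\hat w$. Set $\hat\tau=\hat w+k/N$ and $\lambda=c_1/(C_1\hat\tau)$.

**Step 2.** On the second half, form the residuals $y-\boldsymbol X^\top\hat{\boldsymbol\beta}$. Let $\hat m_j$ be their $j$-th empirical moment, and let $\hat D$ be the empirical version of $D$. Let $m_j(\vartheta)$ be the $j$-th moment of $g_\vartheta$, and put

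$$
T(\vartheta)=\sqrt N\sum_{j=1}^J|\hat m_j-m_j(\vartheta)|+\sqrt{N\hat\tau}\,\big|\hat D(\pm\lambda)-D_\vartheta(\pm\lambda)\big|,\tag{3}
$$

with the plus sign when $\alpha\ge0$. Choose $\tilde\vartheta$ minimizing $T$ to within $1$, subject to $\tilde w\le C_1\hat\tau$ and $\tilde r^2\le3C_1k/N$. Output its location $\tilde\mu$.

### 2.4 Related Work

Transformation-of-scale distributions were developed by Baker (2008), Jones (2014) and Fujisawa & Abe (2015). The closest work to ours is Koyama et al. (2024). Their guarantees concern bounded fixed designs and fixed $K$, and contain no lower bound. Our design is Gaussian, so our results neither contain nor contradict theirs. Galarza, Lachos & Liu (2026) study penalized parametric modal regression for positive responses. Without covariates, Yasukawa (1926) studied the accuracy of a parametric mode, and Has'minskii (1979) proved nonparametric lower bounds.

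For Gaussian noise and known identity covariance, a single coefficient can be estimated at rate $N^{-1/2}$ well beyond $k\asymp\sqrt N$ (Cai & Guo, 2017; Javanmard & Montanari, 2018). The loss found here has a different source, the unknown shape of the noise.

Two earlier ideas enter our proofs. Hiding a random sparse signal in the noise variance is a device of Ingster, Tsybakov & Verzelen (2010) and Verzelen (2012). We adapt it to noise with an arbitrarily sharp edge. The resulting problem is Gaussian deconvolution with unknown variance, studied over nonparametric classes by Matias (2002) and Butucea & Matias (2005). We know of no earlier minimax rate for the mode in either regression model considered here.

## 3 Theoretical Results

We first record two properties of the noise. We then show that the unknown slopes act as a Gaussian blur, and determine how much this blur hides about the mode. The proofs are in Appendices A–G.

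### 3.1 Basic Properties of the Noise

Let $\omega_f(x)=h^2(f,f(\cdot-x))$.

**Proposition 1.** *For $f=f_{\sigma,\alpha}$, we have $\omega_f(x)\asymp\min\{x^2/w,|x|,1\}$. Moreover, $\Theta(\infty)$ has a subset of size $e^{O(k)}$ that approximates every law of $(\boldsymbol X,y)$ in the model to within $N^{-2}$ in total variation.*

### 3.2 Unknown Slopes as a Gaussian Blur

Given Step 1, the residuals in Step 2 are an i.i.d. sample from $g_\vartheta$ with $r=\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2$. Put $\tau=w+k/N$.

**Proposition 2.** *There is a constant $C_1$ such that, with probability tending to one uniformly over $\Theta(\infty)$,*

$$
\frac{r^2}{w+r}\le C_1\frac kN,\qquad \frac{\tau}{C_1}\le\hat\tau\le C_1\tau.
$$

The next proposition shows that a blur of this order cannot be avoided.

**Proposition 3.** *There is a constant $c_0>0$ with the following property. Let $\vartheta$ satisfy*

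$$
r^2/(w+r)\le c_0k/N.\tag{4}
$$

*Draw $\boldsymbol\beta=rs^{-1/2}\boldsymbol 1_S$, with $S$ uniform among subsets of size $s$. Let $Q$ be the law under which the responses are i.i.d. from $g_\vartheta$ and independent of the features. For large $N$, the marginal law of the sample is within $1/8$ of $Q$ in total variation.*

### 3.3 The Mode of the Blurred Noise

Cumulants of order three and higher are unaffected by the blur, and they give a first bound.

**Proposition 4.** *There are constants $J\ge4$ and $a_0,\delta_0>0$ with the following property. Suppose that the first $J$ cumulants of $g_\vartheta$ and $g_{\tilde\vartheta}$ differ by at most $\delta\le\delta_0$.*

*(i) If $|\alpha|\vee|\tilde\alpha|\le a_0$, then $|\mu-\tilde\mu|\lesssim\delta+\sqrt{\delta|r^2-\tilde r^2|}$.*

*(ii) Otherwise, $\alpha$ and $\tilde\alpha$ have the same sign, and*

$$
|\sigma-\tilde\sigma|+|w-\tilde w|\lesssim\delta,\qquad|\mu-\tilde\mu|\lesssim\delta+|\sqrt w-\sqrt{\tilde w}|.
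$$

With $\delta\asymp N^{-1/2}$, this yields the rate $N^{-1/4}$ for every skewness. To improve on it, we use $D_\vartheta(\lambda)$ with large $\lambda$, which concentrates on the observations near the edge.

**Proposition 5.** *There is a constant $c_1>0$ such that, if $\alpha,\tilde\alpha>0$, $\lambda\ge1/c_1$ and $\lambda(w\vee\tilde w)\le c_1$, then*

$$
\lambda^2|w^2-\tilde w^2|\lesssim|D_\vartheta(\lambda)-D_{\tilde\vartheta}(\lambda)|+|\sigma-\tilde\sigma|+|w-\tilde w|.\tag{5}
$$

*Under the same conditions, for $W\sim g_\vartheta$ and $1\le j\le4$,*

$$
\mathbb Ee^{-2j\lambda W}\lesssim\lambda e^{16\lambda^2r^2}\,(\mathbb Ee^{-j\lambda W})^2.\tag{6}
$$

### 3.4 Convergence Rate

Define

$$
B_N=\min\Big\{\Big(\frac{kK^2}N\Big)^{3/2},\ K,\ k^{3/8},\ N^{1/4}\Big\},\qquad
\varepsilon_N=\frac1{\sqrt N}\Big(1+\frac{k^{1/2}}{N^{1/4}}+B_N\Big).
$$

**Proposition 6.** *For large $N$, there are $\vartheta_0,\vartheta_1$ satisfying (4) and $|\alpha_i|\le K$ such that $h(g_{\vartheta_0},g_{\vartheta_1})\le1/(4\sqrt N)$ and $|\mu_0-\mu_1|\gtrsim\varepsilon_N$.*

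These propositions give the main theorem.

**Theorem 1.** *Under Assumption 1, for every sequence $K\in[1,\infty]$, the minimax rate for $\mu$ over $\Theta(K)$ is $\varepsilon_N$. It is attained by the estimator of Section 2.3, which does not use $K$.*

Two corollaries follow by simplifying $\varepsilon_N$.

**Corollary 1.** *Under Assumption 1, the minimax rate is $\min\{k^{3/8}N^{-1/2},N^{-1/4}\}$ for $K=\infty$. It is $N^{-1/2}+k^{1/2}N^{-3/4}$ for fixed $K<\infty$.*

The term $k^{1/2}N^{-3/4}$ arises near $\alpha=0$. Koyama et al. (2024, Remark 1) chose $\rho_\alpha$ to make the Fisher information nonsingular there. The blur creates a new singularity at the same point, because it can be exchanged for $\sigma$.

**Corollary 2.** *Under Assumption 1, $\mu$ can be estimated at rate $N^{-1/2}$ uniformly over $\Theta(K)$ if and only if $k=O(\sqrt N)$ and $K=O(\sqrt{N/k})$.*

## 4 Comparison with Azzalini's Skew Noise

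Replace $f_{\sigma,\alpha}$ by the translate of $2\sigma^{-1}\phi(x/\sigma)\Phi(\alpha x/\sigma)$ whose mode is zero. Then $\mu$ is again the modal intercept.

**Theorem 2.** *Under Assumption 1 and Azzalini's noise, the minimax rate for $\mu$ over $\Theta(\infty)$ is*

$$
\frac1{\sqrt N}+\frac kN\sqrt{\log\frac Nk}.
$$

The proof is in Appendix H. This rate is $N^{-1/2}$ when $k=O(\sqrt{N/\log N})$. It is of smaller order than the unrestricted rate in Corollary 1 when $k=o(N^{3/4}/\sqrt{\log N})$, and of larger order when $k\gg N^{3/4}$. The advantage for small $k$ has a geometric source: an Azzalini density with an edge of width $w$ has its mode at distance about $w\sqrt{\log(1/w)}$ from the edge, rather than $\sqrt w$.

## 5 Conclusion

For standard Gaussian features under Assumption 1, we have determined how accurately the modal intercept can be estimated with either skew-normal family. Mode invariance makes the parameter easy to interpret. With unrestricted skewness, it also makes the parameter depend on a feature of the density that small slope errors obscure.

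We have not shown that a polynomial-time method attains these rates. Bounded designs and sparsity above $\sqrt P$ also remain open.

## A Proof of Proposition 1

By reflection, take $\alpha\ge0$. From $q_\alpha'(v)=1+\rho_\alpha\alpha v/\sqrt{1+\alpha^2v^2}$, we obtain

$$
1/q_\alpha'(v)\le2(1+\alpha^2v^2)\quad(v\in\mathbb R),\qquad q_\alpha'(v)\le1-\rho_\alpha+\frac1{1+\alpha^2}\le2w\quad(v\le-1).
$$

The Fisher information $\mathcal I(f)=\int f'^2/f$ therefore satisfies $\mathcal I(f)=\sigma^{-2}\int v^2\phi(v)/q_\alpha'(v)\,dv\lesssim1/w$. Also $\int|f'|=2\phi(0)/\sigma$. The upper bound follows from $\omega_f(x)\le\min\{x^2\mathcal I(f)/4,\ |x|\int|f'|,\ 2\}$.

Let $F$ be the distribution function of $f$, and put $x_0=\sigma q_\alpha(-1)$. Then $F(x_0)=\int_{-\infty}^{-1}q_\alpha'\phi\le2w$, and $f\asymp1$ on $[x_0,x_0+1]$. For $0\le x\le1$,

$$
\omega_f(x)\ge\big(\sqrt{F(x_0+x)}-\sqrt{F(x_0)}\big)^2\gtrsim\frac{x^2}{w+x}.
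$$

The middle expression increases with $x$, and $\omega_f$ is even. This proves the lower bound for all $x$.

By (2),

$$
\|f_{1,\alpha}-f_{1,\tilde\alpha}\|_1\le2\int|H_\alpha-H_{\tilde\alpha}|\,d\nu.\tag{7}
$$

This is $O(|\alpha-\tilde\alpha|)$ because $|\partial_\alpha H_\alpha(v)|\lesssim|v|+v^2$. It is also $O(1/\alpha)$ for $\tilde\alpha\ge\alpha\ge1$, so it suffices to cover $|\alpha|\le N^3$. Since $\int|f'|$ and $\int|xf'(x)|dx$ are bounded, the law of $(\boldsymbol X,y)$ is Lipschitz in $(\mu,\boldsymbol\beta,\sigma)$ in total variation. Take a Euclidean $N^{-3}$-net for each support. Their union has logarithmic size at most $s\log P+C(s+3)\log N\lesssim k$. ∎

## B Proof of Proposition 2

Let $P_\theta$ be the law of one observation. Replacing the true $\theta$ by its approximation $\theta^*$ in the finite set changes the law of the sample by at most $1/N$. Under $\theta^*$, a fixed $\theta'$ has at least the likelihood of $\theta^*$ with probability at most $\exp(-\lfloor N/2\rfloor h^2(P_{\theta'},P_{\theta^*})/2)$. This is Markov's inequality for the square root of the likelihood ratio.

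Let $\hat f$ be the fitted noise density and $m$ the error in the fitted intercept. A union bound gives, with probability tending to one,

$$
h^2(P_\theta,P_{\hat\theta})=\mathbb E_Z\,h^2\big(f(\cdot-rZ),\hat f(\cdot-m)\big)\lesssim k/N.\tag{8}
$$

The triangle inequality yields $\mathbb E\,\omega_f(r(Z-Z'))\lesssim k/N$. Since $r\le2$, Proposition 1 gives $r^2/(w+r)\lesssim k/N$.

By (8), some translate of $\hat f$ is within squared Hellinger distance $O(k/N)$ of $f$. Hence $\omega_{\hat f}\lesssim\omega_f+k/N$, and the same holds with $f$ and $\hat f$ exchanged. Suppose that $\hat\tau\le\tau$, and put $x=\sqrt{\tau\hat\tau}$. Then $\hat w\vee(k/N)\le x\le2$, so

$$
x\lesssim\omega_{\hat f}(x)\lesssim\frac{x^2}{w+x}+\frac kN\le\frac{x^2}\tau+\frac kN\le2\hat\tau.
$$

Thus $\tau\lesssim\hat\tau$. The case $\tau\le\hat\tau$ is symmetric. ∎

## C Proof of Proposition 3

Assume $r>0$ and $\mu=0$. Write $f_u=f*\phi_u$. We have $uf_u'(y)=\frac12\mathbb E[Z\{f(y+uZ)-f(y-uZ)\}]$. Factor the difference using square roots and apply Cauchy–Schwarz to get

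$$
u^2f_u'(y)^2\le f_u(y)\,\mathbb E\big[Z^2\big(\sqrt{f(y+uZ)}-\sqrt{f(y-uZ)}\big)^2\big].
$$

Together with Proposition 1, this gives

$$
\mathcal I(f_u)\le u^{-2}\,\mathbb E[Z^2\omega_f(2uZ)]\lesssim1/(w+u).\tag{9}
$$

**Truncation.** Let $L_S$ be the likelihood ratio with respect to $Q$ when the support is $S$. Its expected logarithm is $N$ times the entropy of $f_r$ minus that of $f$. By de Bruijn's identity, (9) and (4),

$$
\mathbb E_S\log L_S=N\int_0^ru\,\mathcal I(f_u)\,du\le Cc_0k.
$$

The negative part of $\log L_S$ has expectation at most one. Put $\bar L_S=L_S\mathbb 1\{L_S\le e^{\eta k/2}\}$. For small $c_0$ and large $N$, Markov's inequality gives $\mathbb E_Q\bar L_S\ge1-1/200$.

**Second moment.** Let $|S\cap S'|=j$. If $j>s/2$, then $\mathbb E_Q\bar L_S\bar L_{S'}\le e^{\eta k/2}\le P^{\eta j}$.

If $j\le s/2$, put $t=j/s$ and $p=f_{r\sqrt{1-t}}$. Integrating out the features outside $S\cap S'$ gives $\mathbb E_QL_SL_{S'}=(1+\chi)^N$, where

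$$
\chi=\int\frac{\operatorname{Var}p(y-r\sqrt tZ)}{f_r(y)}\,dy\le r^2t\int p'(x)^2\,\mathbb E\frac1{f_r(x+r\sqrt tZ)}\,dx
$$

by the Gaussian Poincaré inequality.

Since $p$ is a Gaussian location mixture, $(\log p)''\ge-1/(r^2(1-t))$. For each $x$, there is therefore a multiple $\gamma$ of a normal density of variance $r^2(1-t)$ such that $\gamma\le p$ and $\gamma(x)=p(x)$. Then $f_r\ge\gamma*\phi_{r\sqrt t}$, and a Gaussian integral gives

$$
\mathbb E\frac1{f_r(x+r\sqrt tZ)}\le\mathbb E\frac1{(\gamma*\phi_{r\sqrt t})(x+r\sqrt tZ)}=\frac1{(1-t)p(x)}.
$$

Consequently $\chi\le2tr^2\mathcal I(p)\le Cc_0tk/N$. For small $c_0$, we again obtain $\mathbb E_Q\bar L_S\bar L_{S'}\le P^{\eta j}$.

For independent uniform supports, $\mathbb P(|S\cap S'|=j)\le(s^2/P)^j\le P^{-2\eta j}$. The average $\bar L$ of the $\bar L_S$ thus satisfies $\mathbb E_Q\bar L^2\le\sum_{j\ge0}P^{-\eta j}=1+o(1)$. The untruncated average is at least $\bar L$, so the total variation distance is at most $\mathbb E_Q(1-\bar L)_+\le(1/100+o(1))^{1/2}\le1/8$. ∎

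## D Proof of Proposition 4

Let $\kappa_j$ denote the cumulants of $g_\vartheta$.

### D.1 Small Skewness

We use the representation $H_\alpha(V)+VU$, in which $VU$ is standard normal and $H_\alpha(v)=\alpha v^2/4+O(|\alpha|^3(1+v^4))$. The first three cumulants of $V^2$ are $3,6,24$, and $\mathbb EU^2=1/3$. The $\kappa_j$ are smooth in $\alpha$, and

$$
\kappa_1=\mu+\tfrac34\sigma\alpha+O(\alpha^3),\quad\kappa_2=r^2+\sigma^2+O(\alpha^2),\quad\kappa_3=\tfrac32\sigma^3\alpha+O(\alpha^3),\quad\kappa_4=3\sigma^4\alpha^2+O(\alpha^4).
$$

For small $\alpha$, we may therefore use $(\kappa_3,\sigma)$ as coordinates and write

$$
\mu=\kappa_1-\kappa_3A_1,\qquad\kappa_2=r^2+A_2,\qquad\kappa_4=\kappa_3^2A_4.
$$

Here $A_1,A_2,A_4$ are smooth functions of $(\kappa_3,\sigma)$, with $A_2(0,\sigma)=\sigma^2$ and $A_4(0,\sigma)=4/(3\sigma^2)$. On a sufficiently thin rectangle $[-c,c]\times[1/2,2]$, both $|\partial_\sigma A_2|$ and $|\partial_\sigma A_4|$ are bounded below. Choose $a_0$ so that $|\alpha|\le a_0$ maps into this rectangle. Then

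$$
|\sigma-\tilde\sigma|\lesssim\delta+|r^2-\tilde r^2|,\qquad\kappa_3^2|\sigma-\tilde\sigma|\lesssim\delta,\qquad|\mu-\tilde\mu|\lesssim\delta+|\kappa_3||\sigma-\tilde\sigma|.
$$

Substituting the geometric mean of the first two bounds into the third proves (i).

### D.2 Skewness Bounded Away from Zero

Put $\zeta=\alpha/\sqrt{1+\alpha^2}$, and include the endpoints $\zeta=\pm1$. For $\alpha\ge1$,

$$
H_\alpha(V)=\rho_\alpha R-\rho_\alpha\sqrt w,\qquad R=\sqrt{V^2+w}.\tag{10}
$$

Since $\partial_wR\le1/(2V)$, dominated convergence shows that all moments of $\rho_\alpha R+VU$ are $C^1$ in $w$ up to $w=0$. Hence each $\kappa_j$ with $j\ge3$ is a $C^1$ function of $(\sigma,\zeta)\in[1/2,2]\times[-1,1]$.

For finite $\alpha\ne0$, solving a quadratic equation gives

$$
q_\alpha^{-1}(x/\sigma)=\frac{z-\rho_\alpha\Xi}{\alpha(1-\rho_\alpha^2)},\qquad z=\frac{\alpha x}\sigma+\rho_\alpha,\qquad\Xi=\sqrt{z^2+1-\rho_\alpha^2}.
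$$

Thus $\log f$ is a quadratic polynomial plus a nonzero multiple of $z\Xi$. It continues analytically to the strip $|\operatorname{Im}z|<\sqrt{1-\rho_\alpha^2}$. As $z\to i\sqrt{1-\rho_\alpha^2}$,

$$
|f|\asymp1,\qquad|f'|\asymp|\Xi|^{-1},\qquad|f''|\asymp|\Xi|^{-3},\qquad|\partial_\sigma f|+|\partial_\alpha f|=O(|\Xi|^{-1}),\tag{11}
$$

where the constants in this display depend on $(\sigma,\alpha)$. In particular, $f$ is not entire. The half-normal limits are not entire either.

**Claim 1.** *If $\zeta\ne0$, no other point has the same sequence $(\kappa_j)_{j\ge3}$ as $(\sigma,\zeta)$.*

Suppose that another point does. It cannot have $\tilde\zeta=0$, since $f$ would then be normal. The two cumulant generating functions differ by a quadratic, so one density is a translate of the other convolved with some $\phi_u$, $u\ge0$. Neither is entire, so $u=0$. Comparing maxima gives $\sigma=\tilde\sigma$. Comparing midpoints of level sets shows that $H_\alpha-H_{\tilde\alpha}$ is constant. The slope of $H_\alpha$ at $+\infty$ is $\operatorname{sign}(\alpha)\rho_\alpha$, which determines $\alpha$.

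**Claim 2.** *If $\zeta\ne0$, there is no nonzero direction in which all $\kappa_j$, $j\ge3$, have derivative zero.*

In such a direction, the derivative of the cumulant generating function would be a quadratic polynomial without constant term.

For finite $\alpha$, uniqueness of Laplace transforms then gives $a\,\partial_\sigma f+b\,\partial_\alpha f=b_1f'+b_2f''$, where $(a,b)$ is the direction. By (11), $b_2=0$. Evaluation at the mode gives $a=0$. Differentiating $f(\sigma q_\alpha(v))=\phi(v)/\sigma$ gives $\partial_\alpha f=-\sigma(\partial_\alpha H_\alpha)f'$, so $b\,\partial_\alpha H_\alpha(v)$ is constant in $v$. But $\partial_\alpha H_\alpha(v)$ vanishes at $v=0$ and is positive elsewhere. Hence $b=0$.

For $\alpha=\infty$, use the coordinate $w$ and scale to $\sigma=1$. Let $M(\lambda)=\mathbb Ee^{-\lambda(\rho_\alpha R+VU)}$. At $w=0$, we have $M(\lambda)=2\int_0^\infty e^{-2\lambda v}\phi(v)dv$, and direct differentiation gives

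$$
\partial_w\log M=\frac14-\frac1{4M},\qquad\lambda\,\partial_\lambda\log M=4\lambda^2-\frac{4\phi(0)\lambda}M.
$$

A null direction would make $(b_1\lambda+b_2)/M(\lambda)$ a polynomial for some $(b_1,b_2)\ne0$. This is impossible, because the function is nonzero and tends to zero as $\lambda\to-\infty$. The case $\alpha=-\infty$ follows by reflection.

**Completion of the proof.** There is a $J\ge4$ such that, whenever $|\alpha|\vee|\tilde\alpha|\ge a_0$,

$$
|\sigma-\tilde\sigma|+|\zeta-\tilde\zeta|\le J\max_{3\le j\le J}|\kappa_j-\tilde\kappa_j|.
$$

Otherwise, take a violating pair for each $J$ and pass to a convergent subsequence. Distinct limits contradict Claim 1. If the limits coincide, a limit of the normalized differences contradicts Claim 2.

For small $\delta_0$, the signs of $\alpha$ and $\tilde\alpha$ therefore agree, and we may take both positive. The function $w$ is Lipschitz in $\zeta$. By (10), so is $\mathbb EH_\alpha(V)+\sqrt w$ on $\zeta\ge0$. Since $\mu=\kappa_1-\sigma\mathbb EH_\alpha(V)$, part (ii) follows. ∎

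## E Proof of Proposition 5

Treat $\rho$ as a free parameter and write $R=\sqrt{v^2+w}$. On the domain $\lambda\ge1$, $\lambda w\le1$, $1-w\le\rho\le1$, define

$$
G(\lambda,w,\rho)=\lambda\,\mathbb Ee^{-\lambda(\rho\sqrt{V^2+w}+VU)}=\int e^{-\lambda(\rho R-v)}(1-e^{-2\lambda v})\,d\nu(v).
$$

We take $c_1\le1/16$, so that all arguments used below lie in this domain. The bounds $-wv\le\rho R-v\le w/(2v)$ and $v\le R\le1+v$ give

$$
G\asymp1,\qquad|\partial_wG|+|\partial_\rho G|\lesssim\lambda,\qquad|\partial_w\partial_\rho G|\lesssim\lambda^2.\tag{12}
$$

The first relation proves (6), since shifts cancel and the blur contributes the factor $e^{j^2\lambda^2r^2}$.

By (10), up to an absolute additive constant,

$$
D_\vartheta(\lambda)=\sum_jd_j\log G(j\sigma\lambda,w,\rho_\alpha).\tag{13}
$$

The function $\log(G/\lambda)$ is convex in $\lambda$. By (12), it changes by $O(1)$ when $\lambda$ is doubled or halved. Hence $|\lambda\partial_\lambda\log G|\lesssim1$, and $|\partial_\sigma D_\vartheta|\lesssim1$.

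**The derivative in $w$ when $\rho=1$.** Solving $u=v+\sqrt{v^2+w}$ gives $v=(u^2-w)/(2u)$. Thus $\sqrt{V^2+w}+VU$ has density $\phi(0)\exp\{w/4-u^2/8-w^2/(8u^2)\}$ on $u>0$, and

$$
G(\lambda,w,1)=\phi(0)e^{w/4}\,\Gamma\Big(\frac{\lambda w}{\sqrt8},\frac1{8\lambda^2}\Big),\qquad\Gamma(x,y)=\int_0^\infty e^{-u-yu^2-x^2/u^2}du.
$$

For bounded $x$, both $\Gamma$ and $\partial_x\Gamma$ differ by $O(y)$ from their values at $y=0$. With $\Psi(x)=\partial_x\log\Gamma(x,0)$, it follows that

$$
\partial_w\log G(\lambda,w,1)=\frac\lambda{\sqrt8}\Psi\Big(\frac{\lambda w}{\sqrt8}\Big)+O(1).\tag{14}
$$

The substitution $t=x/u$ gives $\partial_x\Gamma(x,0)=-2\int_0^\infty e^{-t^2-x/t}dt$. Therefore, as $x\downarrow0$,

$$
\partial_x^2\Gamma(x,0)=2\int_0^\infty t^{-1}e^{-t^2-x/t}dt=-2\log x+\text{const}+o(1).
$$

Integrating from $\Gamma(0,0)=1$ and $\partial_x\Gamma(0+,0)=-\sqrt\pi$, we find a real constant $b$ such that

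$$
\Psi(x)=-\sqrt\pi-2x\log x+bx+o(x).
$$

Now $\sum jd_j=\sum j^2d_j=0$, while $\sum j^2d_j\log j=\log(2^{44}/3^{27})>0.8$. Hence $\sum_jjd_j\Psi(jx)\le-x$ for small $x>0$. By (14), for small $c_1$, the sum (13) with $\rho=1$ has $w$-derivative at most $-\sigma^2\lambda^2w/8+C$.

**The actual value of $\rho$.** Put $\rho=1-e^{-1/w}/2$. By (12), this changes the total derivative in $w$ by at most

$$
C\lambda^2(1-\rho)+C\lambda|d\rho/dw|\lesssim\lambda^2w^{-2}e^{-1/w}.
$$

Since $w\le c_1^2$, the change is at most $\lambda^2w/64$ for small $c_1$. Therefore $dD_\vartheta/dw\le-\lambda^2w/64+C$. Integrating between $w$ and $\tilde w$ and using $|\partial_\sigma D_\vartheta|\lesssim1$ proves (5). ∎

## F Proof of Proposition 6

Write $\|\psi\|_g^2=\int\psi^2/g$. Along a path of densities, the Hellinger distance between the endpoints is at most $\frac12\int\|\dot g\|_g$. We also use

$$
\|\psi*\phi_r\|_{p*\phi_r}\le\|\psi\|_p,\qquad\|\psi*\phi_r'\|_{p*\phi_r}\le\|\psi\|_p/r.\tag{15}
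$$

To see these, let $Y\sim p$. After division by $p*\phi_r$, the two convolutions are the conditional expectations of $(\psi/p)(Y)$ and $-(\psi/p)(Y)Z/r$ given $Y+rZ$. Jensen's inequality gives (15).

It suffices to obtain the largest of the three terms in $\varepsilon_N$, up to a constant. For $N^{-1/2}$, take $\alpha=r=0$ and shift $\mu$.

### F.1 Near the Normal Distribution

The second term matters only when $k\ge\sqrt N$. Put $a=cN^{1/4}k^{-1/2}$ with $c$ small. For $0\le t\le c_0k/N$, set

$$
\sigma=\sqrt{1-t},\qquad\alpha=a\sigma^{-3},\qquad\mu=-\tfrac34a\sigma^{-2},\qquad r=\sqrt t.
$$

These parameters satisfy (4) and $|\alpha|\le1$. Let $p=f_{\sigma,\alpha}(\cdot-\mu)$ and $g=p*\phi_r$. The heat equation gives $\dot g=(\dot p+p''/2)*\phi_r$. With $u=(x-\mu)/\sigma$ and $l=\log f_{1,\alpha}(u)$,

$$
\sigma^2\,\frac{\dot p+p''/2}p=\tfrac34\alpha l'+\tfrac12(1+ul')+\tfrac32\alpha\,\partial_\alpha l+\tfrac12(l''+l'^2).\tag{16}
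$$

For $|\alpha|\le1$, $q_\alpha'$ is bounded below, so each derivative of $l$ in $(u,\alpha)$ is bounded by a polynomial in $|u|$. The expansion of $l$ in $\alpha$ begins with $\log\phi(u)+\alpha u^3/4$. In (16), the term of order zero is $\frac12(1-u^2)+\frac12(u^2-1)=0$. The coefficient of $\alpha$ is

$$
-\tfrac34u+\tfrac38u^3+\tfrac38u^3+\big(\tfrac34u-\tfrac34u^3\big)=0.
$$

Taylor's theorem and (15) give $\|\dot g\|_g\lesssim a^2$. The endpoints are thus at Hellinger distance $O(a^2k/N)=O(c^2N^{-1/2})$. Their modes differ by at least $\frac34ac_0k/N=\frac34cc_0k^{1/2}N^{-3/4}$.

### F.2 Near the Half-Normal Distribution

**The endpoints.** We may assume $B_N\ge A\max\{1,k^{1/2}N^{-1/4}\}$ for a large constant $A$. Then $K^2\ge A^{2/3}N/k$ and $K^2\ge k/\sqrt N$, so $K^4\ge\sqrt N$. For a small $c\le1$, put

$$
\Delta=cB_N/\sqrt N,\qquad\sqrt{w_0}=K^{-1}\vee\Delta,\qquad\sqrt{w_1}=\sqrt{w_0}+\Delta,\qquad r_0=c_0k/(2N).
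$$

The four terms in the definition of $B_N$ give

$$
w_1-w_0\le3\Delta w_0^{1/2}\le3cN^{-1/2},\qquad w_1^2-w_0^2\le15\Delta w_0^{3/2}\le15ck^{3/2}N^{-2}.\tag{17}
$$

Moreover, $w_1\le4N^{-1/4}$ and $w_1/r_0\lesssim A^{-2/3}\vee k^{-1/4}$. The last ratio is as small as we wish for large $A$ and $N$.

Take $\sigma=1$ and $\alpha=w^{-1/2}\le K$ for $w\in[w_0,w_1]$. As in (7), replacing $\rho_\alpha$ by one changes the density by $O(e^{-1/w_1})=o(N^{-2})$ in $L^1$, so we make this replacement. The density with mode $m+\sqrt w$ becomes

$$
p(x)=\int\mathbb 1\{a_v<x-m<b_v\}\,d\nu(v),\qquad a_v=R-v,\quad b_v=R+v,\quad R=\sqrt{v^2+w}.
$$

**The path.** Let $m$ and $t=r^2$ vary with $w$, starting from $m=0$ and $t=r_0^2$. Both endpoints $m+a_v$ and $m+b_v$ move with velocity $\gamma_v=\dot m+1/(2R)$. With $v_0=w/r_0\le1/2$, define $\dot m$ and $\dot t$ by

$$
\int_{v_0}^\infty\gamma_v\,d\nu=0,\qquad\int_{v_0}^\infty(\gamma_va_v+\dot t/2)\,d\nu=0.\tag{18}
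$$

Since $0<a_v\le\min\{w/(2v),\sqrt w\}$, we obtain

$$
|\dot m|\lesssim1,\qquad v|\gamma_v|\lesssim1+v,\qquad|\dot t|\lesssim w\log(r_0/w)\lesssim r_0.
$$

It follows that $|t-r_0^2|\lesssim r_0w_1$. Hence $r\in[r_0/2,2r_0]$, and (4) holds along the path.

For $g=p*\phi_r$, differentiation gives $\dot g=\int E_v(a_v)\,d\nu-\int E_v(b_v)\,d\nu$, where

$$
E_v(x)=-\gamma_v\,\phi_r(\cdot-m-x)+\tfrac12\dot t\,\phi_r'(\cdot-m-x).
$$

**Left endpoints.** We have $p\ge\phi(1)$ on $m+[w/2,2]$. For $0\le x\le1$, this interval contains $m+[x+r,x+2r]$. Hence $g(m+x+rz)\ge\phi(1)\phi(|z|+2)$, and

$$
\|\phi_r^{(j)}(\cdot-m-x)\|_g\lesssim r^{-j-1/2}\qquad(j=0,1,2).
$$

The range $v<v_0$ therefore contributes at most $C(v_0r^{-1/2}+|\dot t|v_0^2r^{-3/2})\lesssim wr^{-3/2}$ to the norm.

For $v\ge v_0$, Taylor's formula gives

$$
E_v(a_v)=-\gamma_v\phi_r(\cdot-m)+(\gamma_va_v+\dot t/2)\phi_r'(\cdot-m)+\mathrm{Rem}_v,
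$$

with $\|\mathrm{Rem}_v\|_g\lesssim(|\gamma_v|a_v^2+|\dot t|a_v)r^{-5/2}$. The first two terms integrate to zero by (18). The remainder contributes at most $C(w^2/v_0+r_0w)r^{-5/2}\lesssim wr^{-3/2}$.

**Right endpoints.** Change variables to $x=m+b_v$. Here $p(x)=\phi(v)$ and $dx/dv\ge1$. We obtain

$$
\int E_v(b_v)\,d\nu=-\psi_1*\phi_r+\tfrac12\dot t\,\psi_2*\phi_r',\qquad\psi_2(x)=\frac{v\phi(v)}{dx/dv},\quad\psi_1=\gamma_v\psi_2.
$$

Both $\|\psi_i\|_p^2$ are at most $C\int_0^\infty(1+v)^2\phi(v)dv$. By (15), the right endpoints contribute $O(1+|\dot t|/r)=O(1)$.

Thus $\|\dot g\|_g\lesssim wr_0^{-3/2}+1$. By (17), the Hellinger distance between the ends of the path is at most

$$
C\{(w_1^2-w_0^2)r_0^{-3/2}+w_1-w_0\}\lesssim cN^{-1/2}.
$$

The modes differ by at least $\Delta-C(w_1-w_0)\ge\Delta(1-3C\sqrt{w_0})\ge\Delta/2$. Choosing $c$ small completes the proof. ∎

## G Proof of Theorem 1

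**Lower bound.** Take the pair from Proposition 6, and attach to each member the prior from Proposition 3. Both priors are supported on $\Theta(K)$. The two marginal laws of the sample are within $1/8+\sqrt N\,h(g_{\vartheta_0},g_{\vartheta_1})+1/8\le1/2$ in total variation. By Le Cam's two-point argument, every estimator errs by at least $|\mu_0-\mu_1|/2$ with probability at least $1/4$ under one of them.

**Upper bound.** Condition on the first half of the sample, on the event in Proposition 2. The true $\vartheta$ is feasible in Step 2. Also $r\lesssim\tau$, so $\lambda r\lesssim1$.

The empirical moments have errors $O_{\mathbb P}(N^{-1/2})$. Each empirical Laplace transform in $T(\vartheta)$ has relative variance $O(1/(N\tau))$. This follows from (6) when $\lambda\ge1/c_1$, and from the representation bound $|e|\le4V$ otherwise. Since $N\tau\ge k\to\infty$, we obtain $T(\vartheta)=O_{\mathbb P}(1)$, and hence $T(\tilde\vartheta)=O_{\mathbb P}(1)$. These bounds are uniform over $\Theta(\infty)$.

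Proposition 4 now applies with $\delta=O_{\mathbb P}(N^{-1/2})$. In case (i), it gives $|\tilde\mu-\mu|=O_{\mathbb P}(N^{-1/2}+k^{1/2}N^{-3/4})$.

In case (ii), we may assume $\alpha,\tilde\alpha>0$. It remains to bound $\Delta=|\sqrt w-\sqrt{\tilde w}|$. Put $x=\sqrt{w\vee\tilde w}$, so that $x\ge K^{-1}\vee\Delta$. We have

$$
\Delta x\le|w-\tilde w|=O_{\mathbb P}(N^{-1/2}).\tag{19}
$$

If $\lambda<1/c_1$, then $w\gtrsim1$, and (19) suffices. Otherwise, (5) gives

$$
\Delta x^3\le|w^2-\tilde w^2|=O_{\mathbb P}(\tau^{3/2}N^{-1/2}).
$$

If $w\ge k/N$, then $\tau\le2x^2$, and $\Delta=O_{\mathbb P}(N^{-1/2})$. If $w<k/N$, then

$$
\Delta x^3=O_{\mathbb P}(k^{3/2}N^{-2}).\tag{20}
$$

Substituting $x\ge1/K$ and $x\ge\Delta$ into each of (19) and (20) gives the four bounds in $\Delta=O_{\mathbb P}(B_N/\sqrt N)$. ∎

## H Proof of Theorem 2

Up to translation, the noise is $a|Z|+bZ'$, where $b=\sigma/\sqrt{1+\alpha^2}$ and $a=\alpha b$. In this appendix, put $w=1\wedge|\alpha|^{-1}\asymp b$.

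**Basic properties.** Let $\alpha\ge0$ and $f(x)=2\sigma^{-1}\phi(x/\sigma)\Phi(\alpha x/\sigma)$. This density is bounded and unimodal, and $\mathcal I(f)\lesssim1+\alpha\int\phi^2/\Phi\lesssim1/w$. It puts mass $O(w)$ on $(-\infty,0]$ and is bounded below on $[0,1]$. Also $\|\partial_\alpha f\|_1\lesssim1/(1+\alpha^2)$. The argument of Appendix A, with $x_0=0$, proves Proposition 1 for this family. Propositions 2 and 3 follow with unchanged proofs.

Let $m(a,b)$ be the mode of $a|Z|+bZ'$. It is smooth for $b>0$ because $(\log f)''<0$. For $\alpha>0$, it equals $\sigma z/\alpha$, where $z\Phi(z)/\phi(z)=\alpha^2$. For $\alpha\ge2$, this equation gives $z\asymp\sqrt{\log\alpha}$ and $0\le dz/d\log\alpha\le1$. Hence, for $a\asymp1$ and small $b$,

$$
m\asymp b\sqrt{\log(1/b)},\qquad|\partial_am|\lesssim1,\qquad|\partial_bm|\lesssim\sqrt{\log(1/b)}.\tag{21}
$$

**Lower bound.** Let $r=c_0k/N$. Compare the noise $|Z|+r^2Z'$, blurred at scale $r$, with the unblurred noise $|Z|+\sqrt{r^4+r^2}\,Z'$. Both satisfy (4), and the two resulting densities are identical. By (21), the modal intercepts differ by order $r\sqrt{\log(1/r)}$. Proposition 3 and the argument of Appendix G apply. The term $N^{-1/2}$ again comes from shifting normal noise.

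**Upper bound.** After Step 1, the residual law is itself an Azzalini law, with parameters $a$ and $b_r=\sqrt{b^2+r^2}$. Proposition 2 gives $b_r-b\lesssim k/N$. By (21) and smoothness, its mode differs from $\mu$ by $O((k/N)\sqrt{\log(N/k)})$. It remains to estimate this mode.

Fit an Azzalini law to the residuals using (3), with $J=3$, $\lambda=1/\hat\tau$, and $D$ replaced by the second difference with coefficients $(1,-2,1)$. Restrict the location and $(a,b)$ to a fixed bounded set containing all possible residual laws. Output the mode of the fitted law, whose parameters we denote by $(\tilde a,\tilde b)$.

We have $\lambda b_r\lesssim1$, and $u\,\mathbb Ee^{-u|Z|}\asymp1$ for $u\ge1$. As in Appendix G, $T=O_{\mathbb P}(1)$ at both the true and fitted laws. Their first three cumulants therefore differ by $O_{\mathbb P}(N^{-1/2})$. For the residual law,

$$
\kappa_2=(1-2/\pi)a^2+b_r^2,\qquad\kappa_3=\sqrt{2/\pi}\,(4/\pi-1)a^3,\qquad\text{mode}=\kappa_1+m(a,b_r)-\sqrt{2/\pi}\,a.
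$$

Fix a small constant $\tau_0$. If $\tau>\tau_0$, then $b_r$ and $\tilde b$ are bounded below with probability tending to one. The function $m-\sqrt{2/\pi}\,a$ is smooth in $(a,\kappa_2)$ on this region. It is odd in $a$ and has zero $a$-derivative at $a=0$. This derivative is thus $O(a^2)$, so the function is Lipschitz in $(\kappa_3,\kappa_2)$. The error is $O_{\mathbb P}(N^{-1/2})$.

If $\tau\le\tau_0$, reflect so that $a\asymp1$. The third cumulant gives $a-\tilde a=O_{\mathbb P}(N^{-1/2})$. The second difference equals $\lambda^2b_r^2$ plus a function of $a\lambda$. That function is Lipschitz in $\log a$, uniformly in $\lambda$, by the convexity argument following (13). Therefore

$$
b_r^2-\tilde b^2=O_{\mathbb P}(\tau^{3/2}N^{-1/2}).
$$

When $w\ge k/N$, we have $b_r\asymp\tau$, so $b_r-\tilde b=O_{\mathbb P}(\sqrt{\tau/N})=o_{\mathbb P}(\tau)$. By (21), the error in the mode is $O_{\mathbb P}(N^{-1/2})$. When $w<k/N$, both $b_r$ and $\tilde b$ are $O_{\mathbb P}(k/N)$. Then (21) bounds the error by $O_{\mathbb P}(N^{-1/2}+(k/N)\sqrt{\log(N/k)})$. ∎
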